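# A short proof of uniform consistency in panel models with an overspecified number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Schick, Shang, Zhang and Zhou showed that the grouped M-estimator of a linear or nonlinear panel model is uniformly consistent whenever at least the true number of groups is fitted. This paper gives a short proof of their theorem from first principles. The deterministic part applies the pigeonhole principle and reassigns one individual. The probabilistic part is a Chernoff bound for a product capped at one, derived directly from the definition of strong mixing. The proof uses no chaining, coupling or profiling, and it quotes no concentration inequality. It works under weaker assumptions and also covers the fixed effects. It further shows, without any differentiability condition, that the estimated groups asymptotically do not mix true groups.

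**Keywords:** Panel data, Latent groups, M-estimation, Uniform consistency, Strong mixing

**JEL classification:** C13, C23, C38

## 1. Introduction

Panel models with latent groups offer a compromise between one slope for the whole sample and a separate slope for each individual. Estimators for such models were developed by Lin and Ng (2012), Bonhomme and Manresa (2015) and Su et al. (2016), among others. Since the number of groups is rarely known, it matters what happens when too many are fitted.

Liu et al. (2018, 2020) answer this question for M-estimators with individual fixed effects. Their main result, Theorem 2, says that the slopes remain consistently estimated, uniformly over individuals. Results for overspecified network autoregressions were later obtained by Zhu et al. (2022) and Ren et al. (2022). For the theorem itself, we know of no simpler proof than the original one. That proof passes through a theorem on average consistency and six lemmas, one of which is a long chaining argument. It also relies on the Fuk–Nagaev inequality of Rio (2000), in the form (1.7) of Merlevède et al. (2011), which is in turn proved by blocking and coupling. All numbering and comparisons below refer to the 2018 working paper; we have not examined the proofs in the journal version.

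The present paper proves the theorem with two short lemmas, both proved in full. The savings come from three places.

First, the Fuk–Nagaev inequality is replaced by a telescoping sum. In the usual Chernoff argument, the error due to dependence is multiplied by an exponentially large product. Once that product is capped at one, each observation costs at most $e$ times a mixing coefficient. No independent copies or long-run variances are needed.

Second, chaining is replaced by one fixed finite net. The oscillation of the sample objective between net points is bounded by a sample mean of the Lipschitz envelope. That mean is just one more average to control.

Finally, the fixed effects are never profiled out. By the pigeonhole principle, each true group has one member who is fitted well. Every other member could use that member's estimated slope together with its own *true* fixed effect, and so must be fitted well too. This removes the preliminary consistency theorem, the matching of labels and the analysis of the profiled fixed effects.

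Several ingredients are borrowed. Comparison with the true parameter is the usual starting point, as in Bonhomme and Manresa (2015). Reassigning one individual is also the idea of the original proof, where it is applied to the profiled objective. The net argument is standard; see Newey (1991). Splitting time into residue classes goes back to Hoeffding (1963), and the covariance bound for bounded mixing variables to Ibragimov (1962). Our tail bound has the three-term form of the triplex inequality of Jiang (2009). Panraksa (2026, Theorem 3.3) accumulates mixing errors additively along residue classes for products of indicators. The cap, which plays the role of the stopping time in Ville's (1939) inequality, allows the same bookkeeping for factors larger than one. Our contribution is the short proof assembled from these ideas.

Section 2 describes the estimator, Section 3 states the assumptions and results, and Section 4 concludes. The appendix contains the complete proofs.

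**Notation:** We write $[k]=\{1,\dots,k\}$, $\|\cdot\|_2$ for the Euclidean norm and $I(\cdot)$ for an indicator. Limits are taken as $N$ and $T$ tend to infinity together.

## 2. Panel Model with Overspecified Groups

The data are $(X_{it},Y_{it})\in\mathbb R^p\times\mathbb R$ for $i\in[N]$ and $t\in[T]$. Let $\mathbb K\subset\mathbb R^p$ and $\mathbb A\subset\mathbb R$ be fixed compact sets. Individual $i$ has an unknown group label $g_i^0\in[G^0]$ and a fixed effect $\alpha_i^0\in\mathbb A$. Group $g$ has $N_g$ members and slope $\beta_g^0\in\mathbb K$. Given a measurable criterion $\psi$, such as a log pseudo-likelihood, define for $\tau=(\beta,\alpha)\in\mathbb K\times\mathbb A$

$$
\widehat H_i(\tau)=\frac1T\sum_{t=1}^T\psi(X_{it},Y_{it},\tau),\qquad H_i(\tau)=E\,\psi(X_{i1},Y_{i1},\tau).
$$

The estimator with $G$ groups is any solution $(\widehat\beta_g)_{g\in[G]}$, $(\widehat\alpha_i,\widehat g_i)_{i\in[N]}$ of

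$$
\max_{\beta_1,\dots,\beta_G\in\mathbb K}\ \max_{\alpha_1,\dots,\alpha_N\in\mathbb A}\ \max_{g_1,\dots,g_N\in[G]}\ \sum_{i=1}^N\widehat H_i(\beta_{g_i},\alpha_i). \tag{2.1}
$$

The true and estimated parameters of individual $i$ are denoted by

$$
\tau_i^0=(\beta^0_{g_i^0},\alpha_i^0),\qquad \widehat\tau_i=(\widehat\beta_{\widehat g_i},\widehat\alpha_i).
$$

## 3. Asymptotic Theory

### 3.1. Estimation Consistency

The first assumption is Assumption A1 of Liu et al. (2018), with the same lettering. Its constants do not depend on $i$, $N$ or $T$.

**Assumption A1.**

(a) *The series of different individuals are independent.*

(b) *Each series $(X_{it},Y_{it})_t$ is stationary. There are $C_0,b_0>0$ such that, for all $i$, $s$ and $m\ge1$,*

$$
|P(A\cap A')-P(A)P(A')|\le\exp(-C_0m^{b_0})
$$

*whenever $A\in\sigma(X_{it},Y_{it}:t\le s)$ and $A'\in\sigma(X_{it},Y_{it}:t\ge s+m)$.*

(c) *For every $\epsilon>0$ there is a number $\chi(\epsilon)>0$ such that, for all $i$ and $\tau\in\mathbb K\times\mathbb A$,*

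$$
\|\tau-\tau_i^0\|_2\ge\epsilon\quad\Longrightarrow\quad H_i(\tau_i^0)-H_i(\tau)\ge\chi(\epsilon).
$$

(d) *There is $d_0>0$ with $\|\beta_g^0-\beta_h^0\|_2\ge d_0$ for $g\ne h$.*

(e) *For some measurable $Q$ and all $\tau,\tau'\in\mathbb K\times\mathbb A$,*

$$
|\psi(x,y,\tau)|\le Q(x,y),\qquad|\psi(x,y,\tau)-\psi(x,y,\tau')|\le Q(x,y)\|\tau-\tau'\|_2 .
$$

*For some $B_1>0$ and $b_1\in(0,\infty]$, the variables $Q_{it}=Q(X_{it},Y_{it})$ satisfy*

$$
P(Q_{it}>v)\le\exp\big(1-(v/B_1)^{b_1}\big),\qquad v>0 .
$$

*When $b_1=\infty$, this means that $Q_{it}\le B_1$ almost surely.*

(f) *$N_g/N\to\pi_g>0$ for every $g\in[G^0]$.*

Define $d\in(0,1)$, as in the original paper, by

$$
\frac1d=1+\frac1{b_0}+\frac1{b_1},\qquad\text{with } \frac1\infty=0. \tag{3.1}
$$

**Assumption A2.** $\log N=o(T^d)$.

**Remark 1.** Liu et al. (2018) impose the stronger condition $\log N=o(T^{d/(1+d)})$. The wider range here does not come from a sharper inequality than those already known. When $1/b_0+1/b_1>1$, Theorem 1 of Merlevède et al. (2011) gives a better tail exponent than ours, by a much longer argument.

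**Theorem 1.** *Suppose Assumptions A1(b), (c), (e), (f) and A2 hold, and let $\epsilon>0$. On an event whose probability tends to one, every solution of (2.1), for every $G\ge G^0$, satisfies*

$$
\max_{1\le i\le N}\|\widehat\tau_i-\tau_i^0\|_2<\epsilon .
$$

*In particular, if $G\ge G^0$, then*

$$
\sup_{1\le i\le N}\|\widehat\beta_{\widehat g_i}-\beta^0_{g_i^0}\|_2\xrightarrow{P}0 .
$$

**Remark 2.** The last display is the conclusion of Theorem 2 of Liu et al. (2018), and their hypotheses imply ours. Their Theorem 1, on the average error in slopes and fixed effects, also follows, because an average is at most a maximum. Since the event does not depend on $G$, the number of fitted groups may grow with the sample or be chosen from the data, provided it is at least $G^0$.

### 3.2. Detection of Group Structure

When the true slopes are separated, one estimated slope cannot be close to two of them. Classification therefore follows directly from Theorem 1.

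**Theorem 2.** *Suppose Assumptions A1(b)–(f) and A2 hold and $G\ge G^0$. With probability tending to one, each estimated group $\{i:\widehat g_i=g\}$ is contained in some true group. If $G=G^0$, the estimated and true partitions coincide with probability tending to one.*

**Remark 3.** This is the classification property in Theorem 3 of Liu et al. (2018). Their additional Assumption A3, on derivatives of $\psi$ up to order four and on the Hessians of the $H_i$, is not needed. Neither of our theorems uses independence across individuals.

## 4. Conclusion

Uniform consistency with too many groups rests on two facts. The individual objectives converge uniformly, and one well-fitted member of a true group supplies a good slope for all the others. Both facts have short elementary proofs. Together they give consistency of the slopes and fixed effects, and they show that extra groups can asymptotically only subdivide the true ones.

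## APPENDIX

Integrating the tail bound in Assumption A1(e) gives a constant $B\ge B_1$ with $EQ_{it}^2\le B^2$ for all $i,t$. Hence $EQ_{it}\le B$, and every $H_i$ is $B$-Lipschitz. Put

$$
S=\max_{1\le i\le N}\ \sup_{\tau\in\mathbb K\times\mathbb A}|\widehat H_i(\tau)-H_i(\tau)| .
$$

The only probabilistic input to the theorems is $S\xrightarrow{P}0$, which is proved in Lemma A.2.

### A.1. Proofs of main theorems

**Proof of Theorem 1.** Take any $G\ge G^0$ and any solution of (2.1). Let $L_i=H_i(\tau_i^0)-H_i(\widehat\tau_i)$, which is nonnegative by A1(c).

The true parameter is feasible in (2.1), with $G-G^0$ groups left empty. Thus $\sum_i\widehat H_i(\widehat\tau_i)\ge\sum_i\widehat H_i(\tau_i^0)$, and so

$$
\sum_{i=1}^NL_i\le2NS. \tag{A.1}
$$

Now let $i$ and $j$ belong to the same true group. Replacing $(\widehat g_i,\widehat\alpha_i)$ by $(\widehat g_j,\alpha_i^0)$ changes only the $i$th term of (2.1). Hence $\widehat H_i(\widehat\tau_i)\ge\widehat H_i(\widehat\beta_{\widehat g_j},\alpha_i^0)$. Since $\tau_i^0=(\beta^0_{g_j^0},\alpha_i^0)$, we obtain

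$$
L_i\le 2S+H_i(\beta^0_{g_j^0},\alpha_i^0)-H_i(\widehat\beta_{\widehat g_j},\alpha_i^0)\le2S+B\|\widehat\tau_j-\tau_j^0\|_2. \tag{A.2}
$$

Set $\delta=\chi(\epsilon)/(2B)$ and $\pi=\frac12\min_g\pi_g$. By A1(f), eventually $N_g\ge\pi N$ for all $g$. By Lemma A.2, the event

$$
2S<\min\{\pi\chi(\delta),\ \chi(\epsilon)/2\}
$$

has probability tending to one. It depends neither on $G$ nor on the solution.

On this event, (A.1) shows that each true group has a member $j$ with $L_j\le2S/\pi<\chi(\delta)$. By A1(c), $\|\widehat\tau_j-\tau_j^0\|_2<\delta$. For every member $i$ of that group, (A.2) then gives $L_i<\chi(\epsilon)/2+B\delta=\chi(\epsilon)$. By A1(c) again, $\|\widehat\tau_i-\tau_i^0\|_2<\epsilon$. □

**Proof of Theorem 2.** Work on the event of Theorem 1 with $\epsilon=d_0/2$. If $\widehat g_i=\widehat g_j$, the triangle inequality gives $\|\beta^0_{g_i^0}-\beta^0_{g_j^0}\|_2<d_0$, so $g_i^0=g_j^0$ by A1(d). Each true group is therefore a union of estimated groups. The $G^0$ true groups are eventually nonempty, so when $G=G^0$ each consists of exactly one estimated group. □

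### A.2. Proofs of the lemmas

**Lemma A.1.** *Let $V_1,\dots,V_T$ be random variables with $V_t\le1$ and $Ee^{V_t}\le1$. Let $m\in[T]$ and $a\ge0$. Suppose that $|P(A\cap A')-P(A)P(A')|\le a$ whenever $m<t\le T$, $A\in\sigma(V_1,\dots,V_{t-m})$ and $A'\in\sigma(V_t)$. Then, for $z>0$,*

$$
P\Big(\sum_{t=1}^TV_t\ge z\Big)\le me^{-z/m}+eTa .
$$

**Proof of Lemma A.1.** Let $t_1<\dots<t_n$ be the elements of $[T]$ in one residue class modulo $m$. Put $M_0=e^{-z/m}$ and, for $k\in[n]$,

$$
W_k=e^{V_{t_k}}\in[0,e],\qquad M_k=M_{k-1}W_k,\qquad U_k=M_{k-1}I(M_{k-1}<1)\in[0,1].
$$

Then

$$
\min(1,M_k)-\min(1,M_{k-1})\le U_k(W_k-1). \tag{A.3}
$$

Indeed, if $M_{k-1}<1$, the right side is $M_k-M_{k-1}$. Otherwise the right side is zero and the left side is nonpositive.

The variable $U_1$ is constant, and for $k\ge2$ the variable $U_k$ is a function of $V_1,\dots,V_{t_k-m}$. Since $EW_k\le1$, Fubini's theorem gives

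$$
\begin{aligned}
E[U_k(W_k-1)]&\le E[U_kW_k]-EU_k\,EW_k\\
&=\int_0^1\!\!\int_0^e\big[P(U_k>u,W_k>w)-P(U_k>u)P(W_k>w)\big]\,dw\,du\le ea .
\end{aligned}
$$

Taking expectations in (A.3) and summing over $k$ yields

$$
P\Big(\sum_{k=1}^nV_{t_k}\ge\frac zm\Big)=P(M_n\ge1)\le E\min(1,M_n)\le e^{-z/m}+ena .
$$

If $\sum_tV_t\ge z$, then one of the $m$ classes has sum at least $z/m$. The class sizes add up to $T$, so a union bound finishes the proof. □

**Lemma A.2.** *Under Assumptions A1(b), A1(e) and A2, $S\xrightarrow{P}0$.*

**Proof of Lemma A.2.** Fix $0<\epsilon<B$.

*Step 1: one function.* Fix $i$ and a measurable $f$ with $|f|\le Q$. Let $Z_t=f(X_{it},Y_{it})-Ef(X_{i1},Y_{i1})$, so that $EZ_t=0$, $EZ_t^2\le B^2$ and $Z_t\le Q_{it}+B$. Choose

$$
\lambda=\frac{\epsilon}{2B^2}\,T^{-d/b_1},\qquad m=\lceil T^{d/b_0}\rceil,\qquad V_t=\min\{1,\lambda(Z_t-\epsilon)\}.
$$

Since $e^{\min(1,y)}\le1+y+y^2$ for all real $y$, and $E(Z_t-\epsilon)^2\le2B^2$,

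$$
Ee^{V_t}\le1-\lambda\epsilon+2\lambda^2B^2\le1 .
$$

Also $m\le T$. By A1(b), Lemma A.1 therefore applies with $a=\exp(-C_0T^d)$.

If $V_t\ne\lambda(Z_t-\epsilon)$, then

$$
Q_{it}>1/\lambda-B\ge 2BT^{d/b_1}-B\ge B_1T^{d/b_1}.
$$

By A1(e), this has probability at most $\exp(1-T^d)$, and probability zero if $b_1=\infty$. If it happens for no $t$, then $\sum_tZ_t\ge2\epsilon T$ implies $\sum_tV_t\ge\lambda\epsilon T$. Hence

$$
P\Big(\frac1T\sum_{t=1}^TZ_t\ge2\epsilon\Big)\le me^{-\lambda\epsilon T/m}+Te^{1-C_0T^d}+Te^{1-T^d}\le7Te^{-cT^d}, \tag{A.4}
$$

where $c=\min\{C_0,\epsilon^2/(4B^2)\}<1$. The last step holds because $m\le2T^{d/b_0}$ and (3.1) give

$$
\frac{\lambda\epsilon T}{m}\ge\frac{\epsilon^2}{4B^2}\,T^{1-d/b_0-d/b_1}=\frac{\epsilon^2}{4B^2}\,T^d .
$$

*Step 2: one net.* Let $\Lambda\subset\mathbb K\times\mathbb A$ be a finite $\epsilon$-net. Apply (A.4) to every $i\in[N]$, with $f=Q$ and with $f=\pm\psi(\cdot,\cdot,\tau')$ for each $\tau'\in\Lambda$. The union of the exceptional events has probability at most

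$$
7(2|\Lambda|+1)\,NTe^{-cT^d},
$$

which tends to zero by A2. Outside this union, take any $i$ and $\tau$, and pick $\tau'\in\Lambda$ within distance $\epsilon$ of $\tau$. By A1(e),

$$
|\widehat H_i(\tau)-H_i(\tau)|\le|\widehat H_i(\tau')-H_i(\tau')|+\epsilon\Big(\frac1T\sum_{t=1}^TQ_{it}+B\Big)\le2\epsilon+\epsilon(2B+2\epsilon).
$$

Thus $P\big(S>2\epsilon(1+B+\epsilon)\big)\to0$. Since $\epsilon$ can be taken arbitrarily small, the lemma follows. □
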